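# Polyhedral Kernel Models for Linear Universal Approximators of Non-Negative Functions in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel approximator is a linear combination of $N$ kernel functions centered at the data. One way to keep it non-negative without losing linearity is to impose linear inequalities on its coefficients. Kim (2024) showed, by means of inverse M-kernels, that this is compatible with universal approximation for one-dimensional inputs and a non-smooth kernel. We remove both restrictions and obtain rates. We call a kernel expansion constrained by finitely many linear inequalities a *polyhedral kernel model*. On any compact metric space, $N$ inequalities can give a non-negative universal approximator exactly when the kernel is universal. Our main result is that, for every kernel and every set of points in $[0,1]^d$, at most $2N$ inequalities enforce non-negativity while losing only a constant factor against the worst-case error of the best *unconstrained* linear method on $C^s$. This holds for all non-negative targets if $d=1$ or $s\le2$. For all other $d$ and $s$, it holds for targets with non-degenerate zeros once $N$ is large. A fixed Gaussian kernel then attains the rate $N^{-s/d}$, whereas no strict inverse M-kernel can improve on $N^{-2/d}$. We close with an application to regression and a discussion of degenerate zeros.

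## 1 Introduction

Densities, intensities and many regression functions cannot be negative, and their estimates should share this property. Kernel methods do not provide it automatically. They return a linear combination of kernel functions, which is cheap to evaluate and integrate, but whose non-negativity amounts to infinitely many constraints on the coefficients.

The usual remedies are non-negative coefficients, which restrict the model severely, and conic constraints [2, 11], which make training more expensive. Kim [9] found a third: for a *strict inverse M-kernel*, non-negativity at the data points implies non-negativity everywhere. If the kernel is also universal, the resulting model is a universal approximator [9, Theorem 2]. The example given there is the exponential kernel on the line. Multi-dimensional inputs and smoother kernels were left open, and no rate was stated.

We show that the inverse M-property becomes unnecessary once other linear inequalities are allowed. First, every universal kernel on a compact metric space yields a non-negative universal approximator with $N$ inequalities (Theorem 1). Second, and this is the main result, on $[0,1]^d$ there is a single non-negative model $\mathcal F$ with at most $2N$ inequalities such that

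$$\operatorname{dist}(g,\mathcal F)\le C\,E_s\,\|g\|_{C^s},$$

where $E_s$ is the worst-case error of the best unconstrained linear method with the same kernel and points (Theorem 2). The constant depends only on $s$ and $d$. When $d\ge2$ and $s\ge3$, this bound is proved for targets with non-degenerate zeros and large $N$. For the other targets we prove a weaker bound, which still passes the order at which strict inverse M-kernel models saturate.

Section 2 reviews earlier approximators and the tools we borrow. Section 3 contains the theorems and the construction behind them. Section 4 applies them to Gaussian kernels and regression, and Section 5 discusses limitations.

## 2 Background

### 2.1 Kernel Method-Based Linear Approximators

Let $k$ be a continuous positive semi-definite kernel on $\mathcal X$, with reproducing kernel Hilbert space $\mathcal H_k$. For compact $\mathcal X$, the kernel is *universal* if $\mathcal H_k$ is dense in $C(\mathcal X)$. Given $x_1,\dots,x_N\in\mathcal X$, put

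$$f_\alpha=\sum_{i=1}^N\alpha_i\,k(x_i,\cdot),\qquad V_N=\{f_\alpha:\alpha\in\mathbb R^N\}.$$

Distances between functions are measured in the supremum norm.

For rates we take $\mathcal X=[0,1]^d$, an integer $s\ge1$, and the norm $\|g\|_s=\max_{|\beta|\le s}\|\partial^\beta g\|_\infty$ on $C^s=C^s(\mathcal X)$. The letters $c,C$ denote positive constants that depend only on $s$ and $d$ and may change between occurrences. Our benchmark is

$$E_s=\inf_{Q}\ \sup_{\|g\|_s\le1}\|Qg-g\|_\infty, \tag{1}$$

where $Q$ ranges over all linear maps $C^s\to V_N$. These include kernel interpolation and kernel ridge regression, and they need not preserve signs. For every kernel and every choice of points,

$$cN^{-s/d}\le E_s\le 1. \tag{2}$$

The upper bound comes from $Q=0$. For the lower bound, place a rescaled smooth bump in each of $m^d$ congruent subcubes, where $m=\lceil(N+1)^{1/d}\rceil$. Any $Q$ annihilates some non-zero combination $g$ of these bumps, and $\|g\|_s\le Cm^s\|g\|_\infty$.

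### 2.2 Linear Approximators of Non-Negative Functions

For a fixed non-negative kernel, the constraint $\alpha\ge0$ is generally too strong for universal approximation [11]. Kim's model [9] for a strict inverse M-kernel, meaning one whose Gram matrices are all inverses of M-matrices, requires only $f_\alpha(x_i)\ge0$ for each $i$. Hat functions with non-negative coefficients work similarly [10]. Passing to B-splines of higher degree does not raise the order in general: with non-negative coefficients, the error can remain quadratic in the mesh size [5].

Other linear approximators use constraints that are not polyhedral. Univariate splines can be kept non-negative by conic programming [13] or semi-infinite programming [1]. For general kernels, Aubin-Frankowski and Szabó [2] require the values on a net to exceed a margin proportional to the RKHS norm, which gives second-order cone constraints. We also use a margin proportional to a norm. Constrained widths [6] measure a related cost, but they count dimensions and not inequalities.

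### 2.3 Nonlinear Approximators of Non-Negative Functions

Marteau-Ferey et al. [11] use a quadratic form in the kernel functions with a positive semi-definite coefficient matrix. For sums of squares of Sobolev functions of order $s$, Rudi and Ciliberto [15] obtain $L^2$ error $\varepsilon$ with a matrix of order $O(\varepsilon^{-d/s}\log^{d/2}(1/\varepsilon))$ and a tuned Gaussian bandwidth. Their examples include $C^{s+2}$ targets with finitely many zeros, all interior and with positive definite Hessian. For such targets, Corollary 1 below gives uniform error $\varepsilon$ with $O(\varepsilon^{-d/s})$ coefficients and linear inequalities. It uses a fixed bandwidth and needs only $C^s$ smoothness.

### 2.4 Extended Formulations

We say that a convex cone has *size* at most $M$ if it is a linear image of $\{z\in\mathbb R_+^M:Lz=0\}$ for some matrix $L$.

Suppose a cone contains no line and equals $\pi\{y\in Y:Gy\ge0\}$, where $Y$ is a finite-dimensional space, $\pi$ is linear, and $G$ has $M$ rows. Then its size is at most $M$, because $Gy=0$ forces $\pi y=0$, so $\pi$ factors through $z=Gy$. Thus equations and free variables do not count toward size.

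We write $\operatorname{cone}\mathcal W$ for the set of non-negative combinations of a family $\mathcal W$. The next lemma restates known ideas in the form we need. Part (a) is the folding of Ben-Tal and Nemirovski [3] (see also [7]), and part (b) follows the product construction of Bogomolov et al. [4].

For $x\in[-1,1]$, set $x^{(0)}=x$, $x^{(j+1)}=2|x^{(j)}|-1$ and $x_\pm=\max(\pm x,0)$. For $\ell\ge0$, let $\mathcal B_\ell$ consist of the at most $2\ell+5$ non-negative functions

$$x^{(j)}_\pm\ \ (0\le j<\ell),\qquad (x^{(\ell)})^2,\qquad 1\pm x^{(\ell)},\qquad 1\pm x .$$

Let $\mathcal B_\ell^m$ be the set of products of $m$ of them, with repetition allowed.

**Lemma 1.** *(a) If $|a|\le1$, then $(x-a)^2+2\cdot4^{-\ell}\in\operatorname{cone}\mathcal B_\ell$.*

*(b) If a polynomial $q$ of degree at most $m$ is non-negative on $[-1,1]$, then $q+K_m4^{-\ell}\|q\|_\infty\in\operatorname{cone}\mathcal B_\ell^m$, where $K_m$ depends only on $m$.*

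*Proof.* For (a), apply the identity

$$(x-a)^2=4(x_+a_-+x_-a_+)+\tfrac14\,(x^{(1)}-a^{(1)})^2$$

$\ell$ times. Then, with $u=x^{(\ell)}$ and $b=a^{(\ell)}$, use

$$(u-b)^2+2=u^2+(1-b)(1+u)+(1+b)(1-u)+b^2 .$$

Non-negative constants lie in the cone generated by $1\pm x$.

For (b), let $q\neq0$ and factor it as $q=\kappa\prod_{i=1}^m\phi_i$. Here each $\phi_i$ is non-negative on $[-1,1]$, has supremum norm one, and is either affine (possibly constant) or a multiple of $(x-a)^2+b$ with $b\ge0$. By compactness, $\kappa\le K\|q\|_\infty$ with $K$ depending only on $m$.

Let $a'$ be the point of $[-1,1]$ nearest to $a$. A quadratic factor equals $\lambda(x-a')^2$ plus an affine function that is non-negative on $[-1,1]$, and $0\le\lambda\le1$ because $\max_x(x-a')^2\ge1$. By (a),

$$\tilde q=\kappa\prod_i(\phi_i+2\cdot4^{-\ell})\in\operatorname{cone}\mathcal B_\ell^m .$$

The polynomial $q-\tilde q$ has degree at most $m$, and its Bernstein coefficients are bounded in absolute value by some $K_m4^{-\ell}\|q\|_\infty$. Adding this constant makes them non-negative. The Bernstein basis consists of positive multiples of members of $\mathcal B_\ell^m$, so (b) follows. ■

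## 3 Polyhedral Kernel Models

We keep the linear representation and allow the constraint matrix to be chosen.

**Definition 1** (Polyhedral kernel models). A *polyhedral kernel model* (PKM) is a set $\mathcal F=\{f_\alpha:A\alpha\ge0\}$, where the matrix $A$ depends only on the kernel and the input points. It is *non-negative* if all its members are non-negative on $\mathcal X$.

Kim's model for a strict inverse M-kernel takes $A$ to be the Gram matrix. If the functions $k(x_i,\cdot)$ are linearly independent, a non-negative PKM needs at least $N$ rows, since $A\alpha=0$ gives $\pm f_\alpha\ge0$.

### 3.1 Universal Approximation

The qualitative question has an elementary answer.

**Theorem 1** (Condition for linear universal approximation). *Let $(x_i)_{i\ge1}$ be dense in $\mathcal X$.*

*(a) Let $\mathcal X$ be a compact metric space. The kernel is universal if and only if there are non-negative PKMs $\mathcal F_N\subset V_N$ with $\operatorname{dist}(g,\mathcal F_N)\to0$ for every continuous $g\ge0$.*

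*(b) Let $\mathcal X=\mathbb R^d$ and $k(x,y)=\varphi(|x-y|)$, where $\varphi$ is positive and non-increasing, and $\varphi(|\cdot|)$ is integrable with nowhere vanishing Fourier transform. Then there are PKMs $\mathcal F_N\subset V_N$, non-negative on all of $\mathbb R^d$, for which this convergence holds on every compact set $Z$.*

*In both cases the constraint matrices can be taken $N\times N$ and invertible for all large $N$.*

*Proof.* In (a), the existence of such models implies universality, because every continuous function is a difference of two non-negative ones. For the rest, let $V=\bigcup_NV_N$. We first show that non-negative members of $V$ approximate every continuous $g\ge0$.

In (a), $V$ is dense in $\mathcal H_k$ by continuity of $k$, and hence in $C(\mathcal X)$. It suffices to approximate $g+\varepsilon$ within $\varepsilon$.

In (b), $V$ is dense in $C_0(\mathbb R^d)$: a finite measure annihilating $V$ has zero convolution with $\varphi(|\cdot|)$, and hence zero Fourier transform. Extend $g|_Z$ to a non-negative continuous function of compact support. Approximate it within $\varepsilon$ by some $f_\alpha\in V$, with centers of norm at most $R_0$.

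Choose $2d$ points $y$ of the sequence, one within distance one of each $\pm Re_j$. Take $R\ge\sqrt d(R_0+2)$ so large that $u=\|\alpha\|_1\sum_yk(y,\cdot)$ is at most $\varepsilon$ on $Z$. For each $x$, one of these points satisfies $x\cdot y\ge(R_0+1)|x|$. If $|x|\ge R_1:=(R+1)^2$, this gives $|x-y|\le|x|-R_0$, and so $f_\alpha(x)+u(x)\ge0$.

Next choose a point $y'$ of the sequence in each unit lattice cube that meets $\{|x|\le R_1\}$, and put $v=\sum_{y'}k(y',\cdot)/\varphi(\sqrt d)$. Then $v\ge1$ on that ball. By monotonicity and integrability, $v\le K$ everywhere, with $K$ depending only on $\varphi$ and $d$. Thus $f_\alpha+u+\varepsilon v$ is non-negative on $\mathbb R^d$ and within $(2+K)\varepsilon$ of $g$ on $Z$.

In both cases, separability now gives one sequence $b_1,b_2,\ldots$ of non-negative members of $V$ that comes arbitrarily close to every continuous $g\ge0$ on every compact set. Let $r_N$ be the largest $r\le N$ with $b_1,\dots,b_r\in V_N$, so that $r_N\to\infty$. Let $B$ be the $N\times N$ matrix whose columns are their coefficient vectors, padded with zero columns.

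Choose an invertible matrix $D$ whose columns represent non-negative functions. In (b) take the identity. In (a), for large $N$, use the fact that $\{\alpha:f_\alpha>0\}$ is open and non-empty. The matrix $B+\eta D$ is invertible for all but finitely many $\eta$. Take such an $\eta>0$ for which each column function moves by at most $1/N$, and set $A=(B+\eta D)^{-1}$. The resulting model is non-negative and lies within $1/N$ of each of $b_1,\dots,b_{r_N}$. ■

Part (b) covers the Gaussian, Matérn and exponential kernels in every dimension. As in [9], the substitution $z=A\alpha$ turns regression into non-negative least squares.

### 3.2 Approximation Rates

Call $g\ge0$ *non-degenerate* if $\nabla g(a)=0$ and $\nabla^2g(a)\succ0$ at each zero $a$. The gradient condition is automatic at interior zeros, and strictly positive functions are included. Define

$$\gamma=\frac sd\quad(s\le2),\qquad\qquad \gamma=\frac{2s}{2+(d-1)s}\quad(s\ge2). \tag{3}$$

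Then $\gamma=s$ for $d=1$, and $\gamma>2/d$ for all $d$ when $s\ge3$.

Call a convex cone of pairs $(p,t)\in C^s\times\mathbb R$ a *certificate cone* if each of its members satisfies $p\ge0$ and $\|p\|_s\le t$. Such a cone contains no line. The main theorem rests on the following statement, which involves no kernel and is proved in Section 3.3.

**Proposition 1** (Small certificate cones). *For each $n=2^J$ with $J\ge4$, there are a space $S_n\subset C^s$ of dimension at most $Cn^d$, containing the constants, and certificate cones in $S_n\times\mathbb R$ as follows.*

*(a) A cone $\mathcal C_n$ of size at most $Cn^{s/\gamma}$ that contains, for every non-negative $g\in C^s$, a pair with*

$$t\le C\|g\|_s,\qquad\|p-g\|_\infty\le Cn^{-s}\|g\|_s. \tag{4}$$

*(b) For $s\ge3$, a cone $\mathcal C_n'$ of size at most $Cn^d$ that contains a pair satisfying (4) whenever $g\in C^s$ is non-negative and non-degenerate and $n\ge n_0(g,s)$.*

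**Theorem 2** (Non-negativity at constant cost). *For every continuous kernel on $[0,1]^d$ and all points $x_1,\dots,x_N$, there is a non-negative PKM $\mathcal F$ with at most $2N$ inequalities such that, for every integer $s\ge1$ and every non-negative $g\in C^s$,*

$$\operatorname{dist}(g,\mathcal F)\le C\,(E_s+N^{-\gamma})\,\|g\|_s. \tag{5}$$

*Moreover,*

$$\operatorname{dist}(g,\mathcal F)\le C\,E_s\,\|g\|_s \tag{6}$$

*in each of the following cases:*

1. *$d=1$;*
2. *$s\le2$;*
3. *$s\ge3$, $g$ is non-degenerate, and $N\ge N_0(g,s)$.*

*Neither $C=C(s,d)$ nor $N_0$ depends on the kernel or the points.*

*Proof.* For each $s$, let $n$ and $n'$ be the largest powers of two, at least $16$, for which the size bounds on $\mathcal C_n$ and $\mathcal C'_{n'}$ are at most $2^{-s-1}N$. For $s\le2$, omit the second cone throughout. Call $s$ *active* if these numbers exist and $E_s\le1/4$. We may assume that the size bounds are at least one, so only finitely many $s$ are active.

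If $s$ is inactive, then $N\le C$ or $E_s>1/4$. By (2), $E_s\ge c$ in either case, so the zero function satisfies (5) and (6). If no $s$ is active, we use the $N+1$ constraints $\alpha\ge0$ and $\sum_i\alpha_i\le0$.

*Passing to the kernel.* Let $s$ be active. Then $\mathcal K_s=\mathcal C_n+\mathcal C'_{n'}$ is a certificate cone of size at most $2^{-s}N$, and

$$n^{-s}\le CN^{-\gamma},\qquad (n')^{-s}\le CN^{-s/d}. \tag{7}$$

Choose $Q_s$ in (1) with error at most $2E_s$, and define the linear map

$$\Phi_s(p,t)=Q_s(p+4E_st)\in V_N .$$

For $(p,t)\in\mathcal K_s$ we have $|Q_sp-p|\le2E_st$. Also $\frac12\le Q_s1\le\frac32$. Hence

$$0\le p\le\Phi_s(p,t)\le p+8E_st. \tag{8}$$

Stack the descriptions of all active cones. This gives a cone $\mathcal Z=\{z\in\mathbb R^M_+:Lz=0\}$ with $M\le N-1$, and an $N\times M$ matrix $B$, such that

$$\{f_{Bz}:z\in\mathcal Z\}=\sum_{s\text{ active}}\Phi_s(\mathcal K_s).$$

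*Removing the auxiliary variables.* Since $Q_s1>0$, the open set $\{\alpha:f_\alpha>0\}$ is non-empty. Choose $M$ linearly independent vectors in it as the columns of $D$. Then $B_\eta=B+\eta D$ is injective for all but finitely many $\eta$, because one of its $M\times M$ minors is a non-zero polynomial in $\eta$. For $\eta>0$, the function $f_{B_\eta z}$ is non-negative for every $z\in\mathcal Z$.

Each $\mathcal K_s$ is finitely generated, and its non-zero members have $t>0$. So there is $\Gamma<\infty$ such that every $(p,t)$ in an active cone has a representative $z\in\mathcal Z$ with $f_{Bz}=\Phi_s(p,t)$ and $\|z\|_1\le\Gamma t$. Fix $\eta>0$ such that $B_\eta$ is injective and $\eta\|f_{Dz}\|_\infty\le E_st$ for all these representatives. By (8),

$$\|f_{B_\eta z}-p\|_\infty\le9E_st. \tag{9}$$

Let $W=B_\eta(\ker L)$, and let $B_\eta^+$ be a left inverse of $B_\eta$. Then

$$B_\eta\mathcal Z=\{\alpha\in W:B_\eta^+\alpha\ge0\}.$$

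The subspace $W$ is defined by at most $N$ equations $w_j^\top\alpha=0$. They are equivalent to the inequalities $w_j^\top\alpha\ge0$ together with $\sum_jw_j^\top\alpha\le0$. Thus $\mathcal F=\{f_\alpha:\alpha\in B_\eta\mathcal Z\}$ is a non-negative PKM with at most $M+N+1\le2N$ inequalities.

Combining (4), (7) and (9) gives (5). In case 3, the cone $\mathcal C'_{n'}$ gives the same bound with $N^{-s/d}$ in place of $N^{-\gamma}$. In cases 1 and 2 we already have $\gamma=s/d$. In all three cases, (2) yields (6). ■

The proof also works with any explicit linear scheme, using a known positive bound on its error in place of $E_s$. For computation one would keep the variables $z$, so that least squares fitting is a quadratic program in fewer than $N$ non-negative variables.

### 3.3 Construction of Certificate Cones

Put $h=1/n$, and call the dyadic cubes of side $h$ *cells*. When a function on a dyadic cube is extended by zero, we assign boundaries so that the cubes of each generation partition $\mathcal X$ in a nested way.

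Let $S_n$ be the space of tensor-product splines of degree $s+1$ in each variable, with simple knots at the multiples of $h$. We use the standard estimate for local quasi-interpolants [17, Chapter 12]: every $g\in C^s$ has an approximant $p_0\in S_n$ with

$$\|p_0-g\|_\infty\le Ch^s\|g\|_s,\qquad\|p_0\|_s\le C\|g\|_s. \tag{10}$$

Equivalence of norms for polynomials on a cell gives $\|p\|_s\le C_0\max_{\beta,\xi}|\partial^\beta p(\xi)|$ for $p\in S_n$. Here $|\beta|\le s$, and $\xi$ ranges over the grid of spacing $h/(s+1)$. Define

$$\mathcal N_n=\{(p,t)\in S_n\times\mathbb R:\ C_0|\partial^\beta p(\xi)|\le t\ \text{ for all such }\beta,\xi\}.$$

These $O(n^d)$ linear inequalities imply $\|p\|_s\le t$, and they hold whenever $t\ge C_0\|p\|_s$.

It remains to certify the sign. Even for $d=1$, applying Lemma 1 separately on each cell would lose a power of $\log n$. We avoid this by decomposing a non-negative function into non-negative polynomials across scales, so that only the few coarse intervals need high relative precision. The zero counting in the next lemma is in the spirit of Karlin [8].

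**Lemma 2** (Non-negative polynomial minorants). *Let $r\in C^s(I)$ be non-negative on a compact interval $I$. There is a polynomial $q$ of degree less than $s$ such that, on $I$,*

$$0\le q\le r\le q+|I|^s\|r^{(s)}\|_\infty .$$

*Proof.* The polynomials of degree less than $s$ with $0\le q\le r$ form a non-empty compact set. Choose one that maximizes $\int_Iq$, and put $u=r-q$. Define the multiplicity of a zero $a$ of $u$ as the largest $\mu\le s$ with $u(a)=\dots=u^{(\mu-1)}(a)=0$.

Suppose that the zeros $a_i$ have total multiplicity $\sum_i\mu_i<s$. Then $u^{(\mu_i)}(a_i)\ne0$, and $\mu_i$ is even at interior zeros. Therefore $w=\prod_i|x-a_i|^{\mu_i}$ is a polynomial on $I$ of degree less than $s$, with $w=1$ if there are no zeros. By Taylor's theorem, $u/w$ extends to a positive continuous function on $I$. So $q+\varepsilon w$ is admissible for small $\varepsilon>0$, contradicting maximality.

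Hence $u$ has at least $s$ zeros counted with multiplicity. By Rolle's theorem, each of $u,u',\dots,u^{(s-1)}$ vanishes somewhere in $I$. Thus $\|u^{(j)}\|_\infty\le|I|\,\|u^{(j+1)}\|_\infty$ for $j<s$, and $u^{(s)}=r^{(s)}$. ■

**Lemma 3** (Dictionary of linear size). *Let $d=1$. There is a family $\mathcal W_n$ of at most $Cn$ non-negative functions whose cone contains the constant $1$ and contains $p+C_1n^{-s}\|p\|_s$ for every non-negative $p\in S_n$. The constant $C_1$ depends only on $s$.*

*Proof.* A dyadic interval has *height* $j\in\{0,\dots,J\}$ if its length is $2^j/n$. For each interval $I$ of height $j$, transplant $\mathcal B_{js}^{s+1}$ affinely to $I$ and extend by zero. Let $\mathcal W_n$ be the union of these families. Its cone contains every indicator $1_I$, and

$$|\mathcal W_n|\le\sum_{j=0}^Jn2^{-j}(2js+5)^{s+1}\le Cn .$$

Let $p\ge0$ with $\|p\|_s=1$, and start with $r_{[0,1]}=p$. If $I$ has positive height, apply Lemma 2 to $r_I$ on the closure of $I$ to obtain $q_I$. For each half $I'$ of $I$, let $r_{I'}$ be the restriction of $r_I-q_I$. If $I$ has height zero, put $q_I=r_I$, which is a polynomial of degree at most $s+1$.

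Every $r_I$ is non-negative and has the same $s$-th derivative as $p$. Consequently

$$p=\sum_Iq_I1_I,\qquad 0\le q_I\le r_I\le(2|I|)^s\ \text{ on }I .$$

At height $j$, Lemma 1(b) requires an added constant of at most

$$K_{s+1}4^{-js}(2^{j+1}/n)^s\le C2^{-j}n^{-s}.$$

So $(q_I+C2^{-j}n^{-s})1_I\in\operatorname{cone}\mathcal W_n$. Summing over all $I$ adds to $p$ a constant of at most $2Cn^{-s}$. ■

*Proof of Proposition 1(a).* Let $\bar s=\min(s,2)$ and $\nu=\lceil n^{s/\bar s}\rceil$. Consider the pairs $(p,t)\in\mathcal N_n$ such that

$$p(\cdot,y)\in\operatorname{cone}\mathcal W_n\qquad\text{for all }y\in\{0,1/\nu,\dots,1\}^{d-1}. \tag{11}$$

For $d=1$ this is a single condition. Each condition consists of linear equations and at most $Cn$ non-negative weights. By (3), the total number of inequalities is at most

$$Cn^d+Cn(\nu+1)^{d-1}\le Cn^{s/\gamma}.$$

Such a $p$ is non-negative on every line in (11). Multilinear interpolation in $y$ has non-negative weights and error at most $dt\nu^{-\bar s}$, so $p\ge-dtn^{-s}$ on the cube. Let $\mathcal C_n$ be the image of these pairs under

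$$(p,t)\mapsto\big(p+dtn^{-s},\,(1+d)t\big).$$

It is a certificate cone, and it has the stated size by Section 2.4.

Given $g\ge0$, add $Ch^s\|g\|_s$ to the spline in (10) to obtain $p_1\ge0$. Its restrictions to the lines in (11) are non-negative univariate splines of norm at most $\|p_1\|_s$. By Lemma 3, $p=p_1+C_1n^{-s}\|p_1\|_s$ satisfies (11). With $t=C_0\|p\|_s$, the image of $(p,t)$ satisfies (4). ■

For part (b), we write the target near a zero as a quadratic form with variable coefficients, as in [16]. We then split that form along fixed integer directions, as in [12].

*Proof of Proposition 1(b).* By scaling, let $\|g\|_s=1$. Let $p_0$ be as in (10), and let $T_a$ be the Taylor polynomial of $g$ of degree $s-1$ at $a$. There is a constant $C_2=C_2(s,d)$ such that, for every $a\in\mathcal X$,

$$|p_0-g|\le C_2h^s,\qquad |p_0-T_a|\le\rho_a,\qquad \rho_a(x):=C_2h^s\Big(1+\frac{|x-a|^2}{h^2}\Big)^{s}. \tag{12}$$

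The inequality $1+|u|^2\le2(1+|u-v|^2)(1+|v|^2)$ shows that $\max\rho_a\le(2+2d)^s\min\rho_a$ on every cell.

*The dictionary.* Put $\Lambda=6(2+2d)^s$. Call a polynomial *flat* on a cube if it has degree at most $2s$ in each variable, is positive there, and its maximum there is at most $\Lambda$ times its minimum.

There is a finite family $\mathcal U$ of positive polynomials on the unit cube whose cone contains all flat ones. Indeed, the compact set $\{q:1\le q\le\Lambda\}$ lies in the open set of positive polynomials of this degree. Cover it by finitely many simplices inside that open set, and take their vertices. The family depends only on $s$ and $d$.

Let $\lambda\le n$ be the least power of two with $\lambda\ge J^2$, and call the dyadic cubes of side $\lambda h$ *blocks*. Let $\mathcal W_n'$ consist of the following functions, extended by zero:

- on each cell, the transplanted members of $\mathcal U$;
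- on each block, the products $u(x)\,b(v\cdot x/\|v\|_1)$, where $u$ is a member of $\mathcal U$ transplanted to the block, $b\in\mathcal B_{sJ}$, and $v\in\mathbb Z^d$ with $0<\|v\|_1\le J$.

Then

$$|\mathcal W_n'|\le Cn^d+C(n/\lambda)^dJ^{d+1}\le Cn^d .$$

So $\mathcal C_n'=\{(p,t)\in\mathcal N_n:p\in\operatorname{cone}\mathcal W'_n\}$ is a certificate cone of the required size. It suffices to show, block by block, that

$$p=p_0+2C_2h^s$$

belongs to $\operatorname{cone}\mathcal W_n'$ for large $n$.

*Blocks far from the zeros.* By non-degeneracy, the zero set $Z$ is finite. If it is non-empty, then for some $c_g>0$,

$$g(x)\ge c_g\operatorname{dist}(x,Z)^2,\qquad|\nabla g(x)|\le C\operatorname{dist}(x,Z).$$

On a cell at distance $r\ge\lambda h$ from $Z$, the oscillation of $g$ is at most $Chr$ and its minimum is at least $c_gr^2$. Since $\lambda\to\infty$, we get $\max g\le2\min g$ on all such cells for large $n$. If $Z$ is empty, the same holds on every cell by uniform continuity.

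By (12), $g+C_2h^s\le p\le g+3C_2h^s$, so $p$ is flat on these cells. This handles every block at distance at least $\lambda h$ from $Z$.

*Blocks near a zero.* On any other block, $|x-a|\le(1+\sqrt d)\lambda h$ for some $a\in Z$. Write

$$p=q+(p_0-T_a+2\rho_a),\qquad q=T_a-2(\rho_a-C_2h^s). \tag{13}$$

The polynomial $q$ has no constant or linear term in $x-a$. Hence $q(x)=(x-a)^\top H(x)(x-a)$ for a symmetric matrix polynomial $H$ of degree at most $2s-2$. With $H_0=\frac12\nabla^2g(a)$, expanding $T_a$ and $\rho_a$ gives a choice of $H$ for which

$$\|H(x)-H_0\|\le C\big(\lambda h+h^{s-2}\lambda^{2s-2}\big) \tag{14}$$

on the block. The right side tends to zero, because $s\ge3$ and $\lambda<2J^2$.

Let $P_0=\{e_i\}\cup\{e_i+e_j:i<j\}$. The matrices $vv^\top$ with $v\in P_0$ form a basis of the symmetric matrices. The convex cone generated by all $vv^\top$ with $v\in\mathbb Z^d$ is dense in the positive semi-definite cone, so it contains every positive definite matrix. Apply this to $H_0-\kappa\sum_{v\in P_0}vv^\top$ for a small $\kappa>0$. We obtain

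$$H_0=\sum_{v\in P_a}c_vvv^\top,\qquad c_v>0,$$

where $P_a\supset P_0$ is a finite set of non-zero integer vectors independent of $n$.

Expanding $H(x)-H_0$ in the basis gives $H(x)=\sum_{v\in P_a}c_v(x)vv^\top$, with polynomial coefficients. By (14), $c_v(x)\to c_v$ uniformly on the blocks in question. For large $n$, therefore, each $c_v(\cdot)$ is flat on the block and each $\|v\|_1\le J$.

Since $4^{-sJ}=h^{2s}$, Lemma 1(a) shows that, on the block,

$$q+e\in\operatorname{cone}\mathcal W_n',\qquad e(x)=2h^{2s}\sum_{v\in P_a}\|v\|_1^2\,c_v(x).$$

For large $n$ we have $0\le e\le C_2h^s/2\le\rho_a/2$. By (12) and (13), the remainder $p-(q+e)$ lies between $\rho_a/2$ and $3\rho_a$. It is therefore flat on each cell of the block, and it too belongs to the cone.

As $Z$ is finite, one threshold $n_0(g,s)$ serves all blocks. Taking $t=C_0\|p\|_s$ gives (4). ■

## 4 Applications

We first bound what strict inverse M-kernels can achieve. We then specialize to the Gaussian kernel $k(x,y)=e^{-|x-y|^2/\tau^2}$, for which constants may also depend on the fixed bandwidth $\tau$.

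### 4.1 Comparison with Inverse M-Kernel Models

The following bound uses Korovkin's classical quadratic test functions.

**Proposition 2** (Saturation). *Suppose that $\mathcal F=\{f\in V_N:f(x_i)\ge0\text{ for all }i\}$ is non-negative on $[0,1]^d$, as it is for a strict inverse M-kernel. Then there is $a\in[0,1]^d$ such that $1$ or $|x-a|^2$ has distance at least $cN^{-2/d}$ from $\mathcal F$.*

*Proof.* By a volume count, some $a$ has distance at least $r=cN^{-1/d}\le1$ from all data points. Suppose that $f_0,f_1\in\mathcal F$ are within $r^2/5$ of $1$ and $|x-a|^2$, respectively. Then $f=f_1-\frac{r^2}2f_0$ is at least $r^2/5$ at each data point, so $f\in\mathcal F$. But $f(a)\le-r^2/5$, a contradiction. ■

Thus the worst-case error of such a model over non-negative functions in the unit ball of $C^s$ is at least $cN^{-2/d}$, however large $s$ is.

### 4.2 Gaussian Kernels

Let $\delta=\max_{x\in\mathcal X}\min_i|x-x_i|$ be the fill distance.

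**Corollary 1** (Rates for a fixed Gaussian kernel). *For the Gaussian kernel, $E_s\le C\delta^s$ for every $s$. If $\delta=O(N^{-1/d})$, the model of Theorem 2 has error $O(N^{-\gamma})\|g\|_s$ for every non-negative $g\in C^s$, and error $O(N^{-s/d})\|g\|_s$ in cases 1–3.*

*Proof.* Since $E_s\le1$, we may assume that $\delta$ is small. Let $\mathcal I$ denote kernel interpolation at the data points. On a cube and for small $\delta$, [19, Theorem 11.22] gives

$$\|f-\mathcal If\|_\infty\le e^{-c\log(1/\delta)/\delta}\,\|f\|_{\mathcal H_k}\qquad(f\in\mathcal H_k).$$

Jackson's theorem provides linear maps $\mathcal J_m$ into polynomials of degree at most $m$ in each variable, with $\|\mathcal J_mg-g\|_\infty\le Cm^{-s}\|g\|_s$. Put $\omega(x)=e^{-|x|^2/\tau^2}$ and $g_m=\omega\,\mathcal J_m(g/\omega)$. Then $\|g_m-g\|_\infty\le Cm^{-s}\|g\|_s$.

Expanding $k(x,y)=\omega(x)\omega(y)e^{2x\cdot y/\tau^2}$ in a power series gives $\|x^\beta\omega\|_{\mathcal H_k}^2\le\beta!\,(\tau^2/2)^{|\beta|}$. The monomial coefficients of $\mathcal J_m(g/\omega)$ are bounded by $C^m\|g\|_s$. Hence

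$$\|g_m\|_{\mathcal H_k}\le e^{Cm\log(m+1)}\|g\|_s .$$

Take $m=\lfloor c'/\delta\rfloor$ with $c'$ small enough. Then $\|g_m-\mathcal Ig_m\|_\infty\le C\delta^s\|g\|_s$, so the linear map $Qg=\mathcal Ig_m$ has error at most $C\delta^s$. The rates follow from Theorem 2. ■

The order $N^{-s/d}$ is that of the Kolmogorov width of the unit ball of $C^s$ [14]. Each member of this ball is the difference of the non-negative functions $g+1$ and $1$. So for $d=1$ or $s\le2$, no model inside an $N$-dimensional space has a better worst-case order. In the one-dimensional setting of [9], the rate improves from at best $N^{-2}$ to $N^{-s}$ for every $s\ge3$.

### 4.3 Non-Negativity-Constrained Regression

With noisy data, less approximation accuracy is needed. Up to dimension five, this removes the condition on the zeros.

**Corollary 2** (Minimax rate). *Let $k$ be Gaussian, $d\le5$, $s\ge1$ and $\delta\le N^{-1/(2s+d)}$. There is a cone $\mathcal G\subset V_N$ of non-negative functions, of size at most $N$, with the following property. Suppose $y_i=g(x_i)+\xi_i$, where $g\in C^s$ is non-negative and the errors are centered and uncorrelated with variance $\sigma^2$. Then any least squares estimator $\hat f$ over $\mathcal G$ satisfies*

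$$\mathbb E\,\frac1N\sum_{i=1}^N\big(\hat f(x_i)-g(x_i)\big)^2\le C\,(\sigma^2+\|g\|_s^2)\,N^{-2s/(2s+d)} .$$

*Proof.* For bounded $N$, take $\mathcal G=\{0\}$. For larger $N$, Corollary 1 gives $E_s\le1/4$. Since $d\le5$, (3) gives $s/\gamma\le2s+d$. We can therefore choose $n\asymp N^{1/(2s+d)}$ so that $\mathcal C_n$ has size at most $N$.

Set $\mathcal G=\Phi_s(\mathcal C_n)$. The estimate (8) holds on any certificate cone, so $\mathcal G$ is non-negative, and with (4) it gives $\operatorname{dist}(g,\mathcal G)\le Cn^{-s}\|g\|_s$.

Because $\mathcal G\subset Q_s(S_n)$, its vectors of values at the data form a closed convex cone $G$ in a subspace $U\subset\mathbb R^N$ of dimension at most $Cn^d$. The Euclidean projection $\Pi_G$ is non-expansive and satisfies $\Pi_G=\Pi_G\Pi_U$. With $\mathbf g=(g(x_i))_i$, it follows that

$$|\Pi_G(\mathbf g+\xi)-\mathbf g|\le|\Pi_G\mathbf g-\mathbf g|+|\Pi_U\xi| .$$

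The risk is therefore at most $Cn^{-2s}\|g\|_s^2+C\sigma^2n^d/N$. ■

This is the classical minimax order for $C^s$ regression [18].

## 5 Discussions

Linear universal approximation of non-negative functions requires neither an inverse M-kernel nor a one-dimensional input space. On a compact space, universality of the kernel is necessary and sufficient. On the cube, $2N$ linear inequalities preserve the accuracy guarantee of unconstrained linear methods in the three cases of Theorem 2. For linearly independent kernel functions, this number is within a factor of two of the fewest that any non-negative PKM can have.

**Future Work and Limitations** For $d\ge2$, $s\ge3$ and targets with degenerate zeros, we prove only the exponent $\gamma$. It lies strictly between $2/d$ and $s/d$, and we do not claim that it is optimal. In particular, case 3 of Theorem 2 excludes squares that vanish on a hypersurface, which the semi-definite models of [15] do cover. Its threshold $N_0$ also depends on the target.

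The quantitative results guarantee non-negativity on the cube only, and their constants grow quickly with $s$ and $d$. We report no experiments. The perturbations used to obtain $A$ can be badly conditioned, as can Gaussian interpolation, so a stable implementation remains to be developed.
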